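# Weakly Regularized Interior-Point Gauss-Newton Systems Are as Hard as Dense Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point (IP) Gauss-Newton preconditioners of Hartland, Petra, Petra and Wang have eigenvalue bounds that are uniform in the mesh size $h$ and in the log-barrier term, but not in the regularization parameter $\gamma$. We show that a nearly linear-time solver that is uniform in all three would solve dense linear systems in nearly quadratic time. The dense systems considered have polynomially bounded integer entries and a polynomially bounded solution, and are solved to inverse polynomial accuracy. A system of order $k$ reduces to one IP-Gauss-Newton system for their coefficient identification example, discretized by linear triangles on $n=O(k^2\log^2k)$ nodes. The state is a fixed grid-scale pattern, $\gamma$ is polynomially small in $h$, and the dense matrix enters only through the diagonal log-barrier Hessian. If dense systems require the matrix multiplication exponent $\omega$, then the optimal exponent of a robust solver is $\omega/2$, that of nested dissection. A similar reduction holds for a constant-coefficient source problem with a regular array of sensors, although that problem has a robust $O(n\log n)$ preconditioner when the barrier is uniform. Finally, dense linear feasibility reduces to the accurate solution of the weakly regularized nonlinear example itself, with a suitable forcing and a lower bound within $O(h^2)$ of one.

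## 1 Introduction

Interior-point methods for optimization with partial differential equation (PDE) and bound constraints spend most of their time on linear systems. Three things can make these systems difficult: a fine mesh, a log-barrier Hessian with widely varying entries, and weak regularization.

Hartland, Petra, Petra and Wang [1] address the first two. They precondition with the sum of the regularization and log-barrier Hessians, and prove that the barrier cannot enlarge the preconditioned eigenvalues. The third difficulty remains. Their mean GMRES count rises from 4.7 to 12.4 as $\gamma$ falls from $10^{-1}$ to $10^{-5}$ [1, Table 3]. They suggest low-rank, hierarchical and quasi-Newton approximations of the data-misfit Hessian as improvements [1, Remark 2].

In this work we identify a limit on every such improvement. When $\gamma$ is small, the data misfit acts as a set of equations for the parameter update, and a large barrier entry removes an unknown from those equations. We show that the choice of which unknowns to remove can encode an arbitrary matrix.

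The reductions are unconditional. The superlinear lower bounds drawn from them assume that dense linear systems cannot be solved in nearly quadratic time. All of them concern values of $\gamma$ that decrease with $h$, so they do not conflict with the scalability reported in [1] for fixed $\gamma$.

**Related work.** Regularization-robust preconditioners for elliptic control without bounds are known for full observations [2, 3] and for limited observations [4]. Active-set and interior-point systems are treated in [5, 6]. The combination of a barrier with partial observations is treated in [7].

The method of proving that a structured family of linear systems is as hard as general systems is due to Kyng and Zhang [8], who treat two-commodity Laplacians, trusses and total variation matrices. An analogue for linear programming is given in [9]. In those reductions the underlying graph is built from the input. The closest PDE result we know is Augenstein's universality theorem for Maxwell's equations [10], which concerns sparse linear algebra. In our linear systems the mesh, the scalar elliptic operator and the observations do not depend on the matrix being encoded, and the forward problem is easy. We know of no earlier result of this kind for elliptic optimality systems.

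Three classical devices are used below: coefficient reduction by repeated doubling [11, 8], the crossing of two planar wires by means of their sum [12], and nested dissection with fast matrix multiplication [13].

**Contributions.** We prove the following results for polynomially small $\gamma$.

1. Dense systems reduce, with polylogarithmic overhead, to IP-Gauss-Newton systems for the example of [1] at a fixed grid-scale state (Proposition 2).
2. The same holds for a linear PDE with a regular sensor array, where a uniform barrier gives an easy problem (Proposition 3).
3. Under a hypothesis on dense systems, the optimal exponent of a robust solver is exactly $\omega/2$. An obstruction for batches of dense systems appears already in the range $\gamma\ge h^{4+\epsilon}$ (Proposition 4).
4. Dense linear feasibility reduces to the optimization problem itself, so a different outer method does not avoid the difficulty (Proposition 5).

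## 2 Preliminaries

**Notation.** The square $\Omega=(0,1)^2$ carries a uniform grid with $n$ nodes and spacing $h$, where $1/h$ is even. Each cell is cut along the direction $(1,1)$. Nodes are named by integer coordinates. A continuous piecewise linear function is identified with its nodal vector, and $\phi_i$ is the hat function of node $i$. We write
$$K(v)_{ij}=\int_\Omega v\,\nabla\phi_i\cdot\nabla\phi_j,\qquad K=K(1).$$
The mass matrix is $M$, and the lumped mass matrix is $M_L=\operatorname{diag}(m_i)$. On this mesh $h^2/6\le m_i\le h^2$ and $h^2I/24\preceq M\preceq h^2I$. Unmarked norms are Euclidean. The letters $c,C$ denote positive constants, and $k$ is always sufficiently large. Costs count real arithmetic operations and comparisons.

### 2.1 The example problem and its linear systems

Let $\Omega_{\rm left}=(0,\frac12)\times(0,1)$. With $\gamma_1=\gamma_2=\gamma$, the discretized example of [1, Section 5.1] is
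$$\min\ f(u,\rho)=\tfrac12\|u-u_d\|^2_{L^2(\Omega_{\rm left})}+\tfrac\gamma2\rho^\top(K+M)\rho\quad\text{subject to}\quad \mathbf c(u,\rho)=0,\quad\rho\ge\rho_\ell, \tag{1}$$
where
$$\mathbf c(u,\rho)_i=(K(\rho)u)_i+\int_\Omega(u+u^3/3)\phi_i-g_i$$
and $g$ is the load vector. The IP-Gauss-Newton matrix is
$$A=\begin{bmatrix}H_{uu}&0&J_u^\top\\0&\gamma(K+M)+D&J_\rho^\top\\J_u&J_\rho&0\end{bmatrix},\qquad D=M_L\operatorname{diag}\big(z/(\rho-\rho_\ell)\big). \tag{2}$$
Here $H_{uu}$ is the mass matrix of $\Omega_{\rm left}$, the matrices $J_u,J_\rho$ are the Jacobians of $\mathbf c$, and $z$ is the bound multiplier. In particular, $J_\rho v=K(v)u$. The Schur complement for the parameter is
$$\hat H=\hat H_d+\gamma(K+M)+D,\qquad \hat H_d=(J_u^{-1}J_\rho)^\top H_{uu}(J_u^{-1}J_\rho).$$

Our reductions use $\gamma I\preceq D\preceq I$ and right-hand sides $(0,Dp,0)$. The parameter component of the solution is then the minimizer of
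$$\mathcal E(v)=v^\top\hat H_dv+\gamma\,v^\top(K+M)v+(v-p)^\top D(v-p). \tag{3}$$
In every instance, $J_u^{-1}$ and the blocks of $A$ have norm at most $n^C$, and $\hat H\succeq\gamma I$. By block elimination, a solution with relative residual $\tau$ gives this minimizer with error at most
$$n^C\gamma^{-1}\tau\|p\|. \tag{4}$$

### 2.2 Dense problems

Fix a positive integer $\alpha$ and put $R=k^\alpha$. Constants may depend on $\alpha$.

- **LIN$(k,\alpha)$.** The input is $B\in\mathbb Z^{k\times k}$ with $|B_{ij}|\le R$, and $b\in\mathbb R^k$. It is promised that $Bx^*=b$ for some $x^*$ with $\|x^*\|_\infty\le R$. The task is to find $x$ with $\|Bx-b\|_\infty\le1/R$.
- **LP$(k,\alpha)$.** This is the same problem with $x^*\ge0$ promised and $x\ge0$ required.

After scaling and rounding, LIN covers real square systems with polynomial condition number, solved to inverse polynomial accuracy. Let $\omega$ be the exponent of matrix multiplication.

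**Hypothesis (H).** For every $\theta<\omega$ there is an $\alpha$ such that LIN$(k,\alpha)$ cannot be solved in $O(k^\theta)$ operations.

Bafna and Vyas [14] derive hardness statements of this type from conjectures on rank computation. We use (H) only in Proposition 4(b).

## 3 A programmable crossbar in the parameter Jacobian

By Proposition 6 in Appendix A, it suffices to encode systems $Zx=b$ with $Z\in\{0,1\}^{s\times s}$ and $s=O(k\log k)$. We choose a state made of parallel ridges. Each ridge carries one unknown, and each equation is summed along a line that crosses the ridges.

### 3.1 The state

Let $T=2s+2$ and $P_{j,t}=P_*+(2j+t,\,2j-t)$. Define
$$\bar u=h\sum_{j=0}^{s}\sum_{t=1}^{T}\phi_{P_{j,t}}. \tag{5}$$
We choose $P_*$ and $1/h=O(s)$ so that these ridge nodes and their neighbors lie in the open set $\Omega_{\rm left}$. No triangle has two ridge nodes, so $|\nabla\bar u|\le\sqrt2$.

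For a nodal vector $v$, name the following values:

| Value | Node | Indices |
|---|---|---|
| $o_{j,t}$ | $P_{j,t}$ | $0\le j\le s,\ 1\le t\le T$ |
| $U_{j,t}$ | $P_{j,t}+(1,0)$ | $0\le j\le s,\ 0\le t\le T$ |
| $a_{j,t}$ | $P_{j,t}+(1,1)$ | $-1\le j\le s,\ 1\le t\le T$ |
| $L_{j,t}$ | $P_{j,t}-(0,1)$ | $0\le j\le s,\ 0\le t\le T$ |

The four families have different coordinate sums modulo 4, so all these nodes are distinct. We call their union the *crossbar*.

A triangle contributes $-\frac16$ times the sum of its three values of $v$ to the entry of $K(v)$ for each leg. It contributes zero for its hypotenuse. Suppress the index $j$ in $o,U,L$. The entries of $-6K(v)$ that join $P_{j,t}$ to its east, north, south and west neighbors are then
$$\begin{aligned}
E_t&=2o_t+2U_t+L_t+a_{j,t},& N_t&=2o_t+2U_{t-1}+L_{t-1}+a_{j,t},\\
S_t&=2o_t+2L_t+U_t+a_{j-1,t},& W_t&=2o_t+2L_{t-1}+U_{t-1}+a_{j-1,t}.
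\end{aligned}$$
Subtraction gives
$$E_t-N_t=2(U_t-U_{t-1})+(L_t-L_{t-1}), \tag{6}$$
$$S_t-W_t=(U_t-U_{t-1})+2(L_t-L_{t-1}), \tag{7}$$
$$E_t-S_t=U_t-L_t+a_{j,t}-a_{j-1,t}. \tag{8}$$

Put $G=(6/h)J_\rho$, evaluated at $\bar u$. The entries of $Gv$ at the nodes of $o_t$, $U_t$ and $L_t$ are, respectively,
$$E_t+N_t+S_t+W_t,\qquad -(E_t+N_{t+1}),\qquad -(S_t+W_{t+1}), \tag{9}$$
with the convention $E_0=S_0=N_{T+1}=W_{T+1}=0$. All other rows of $G$ vanish.

### 3.2 The pinned nodes

For $1\le i,j\le s$, set $\sigma_{j,2i}=\sigma_{j,2i+1}=Z_{ij}$. Set $\sigma_{j,t}=0$ if $j=0$ or $t\in\{0,1,T\}$. The set $\mathcal F$ of *free* nodes consists of the nodes of

- all $o_{j,t}$, and all $a_{j,t}$ with $0\le j<s$;
- $U_{j,t}$ when $\sigma_{j,t}=1$, and $L_{j,t}$ when $\sigma_{j,t}=0$.

Every other mesh node is *pinned*, and $\mathcal P$ denotes the set of pinned nodes. The vector $p$ equals $-4b_i$ at the node of $a_{s,2i+1}$, for $1\le i\le s$, and is zero elsewhere. The output of a vector $v$ is defined by $x_j(v)=L_{j,0}$ for $1\le j\le s$.

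**Proposition 1.**

(a) *If $Zx=b$, there is a vector $v^*$ with $Gv^*=0$, $v^*=p$ on $\mathcal P$, $x(v^*)=x$ and $\|v^*\|\le Cs^2\|x\|_\infty$.*

(b) *Suppose $|Gv|\le\eta$ on the crossbar and $|v-p|\le\eta$ on its pinned nodes. Then $\|Zx(v)-b\|_\infty\le Cs^4\eta$.*

*Proof.* Since $\sigma_t=\sigma_{t-1}$ for odd $t$,
$$(-1)^t\sigma_t+(-1)^{t-1}\sigma_{t-1}=\sigma_t-\sigma_{t-1}. \tag{10}$$
Put $\kappa_{j,t}=1$ for even $t$, and $\kappa_{j,t}=1-4\sigma_{j,t}$ for odd $t$.

(a) Let $x_0=-\sum_{j\ge1}x_j$. On ridge $j$, set
$$U_t=\sigma_tx_j,\qquad L_t=(1-\sigma_t)x_j,\qquad a_{j,t}=a_{j-1,t}+\kappa_{j,t}x_j,$$
starting from $a_{-1,t}=0$. Choose $o_t$ so that $E_t=(-1)^t\sigma_tx_j$, and set $v^*=0$ off the crossbar.

Equations (6) and (10) give $N_t=-E_{t-1}$. Equation (8) gives $S_t=-E_t$, and (7) then gives $W_t=E_{t-1}$. Also $E_T=0$. Hence every entry in (9) vanishes.

The final value $a_{s,t}=\sum_j\kappa_{j,t}x_j$ equals $-4b_i$ for $t=2i+1\ge3$, and zero otherwise. Thus $v^*=p$ on $\mathcal P$. There are $O(s^2)$ nonzero entries, each of size $O(s\|x\|_\infty)$.

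(b) Reset the pinned values to $p$. This changes the entries (9) by $O(\eta)$ and leaves $x(v)$ unchanged. Write $x_j=L_{j,0}$, now also for $j=0$.

By (9), $N_1+W_1=O(\eta)$ and
$$E_t+S_t=-(N_t+W_t)+O(\eta),\qquad N_{t+1}+W_{t+1}=-(E_t+S_t)+O(\eta).$$
All these sums are therefore $O(s\eta)$. Adding (6) and (7) and summing over $t$ gives $U_t+L_t=x_j+O(s^2\eta)$. One of $U_t,L_t$ is pinned to zero, so
$$U_t=\sigma_tx_j+O(s^2\eta),\qquad L_t=(1-\sigma_t)x_j+O(s^2\eta).$$

Now (6) and $N_t=-E_{t-1}+O(\eta)$ give
$$E_t+E_{t-1}=(\sigma_t-\sigma_{t-1})x_j+O(s^2\eta).$$
By (10) and induction, $E_t=(-1)^t\sigma_tx_j+O(s^3\eta)$. Inserting this and $S_t=-E_t+O(s\eta)$ in (8) yields
$$a_{j,t}-a_{j-1,t}=\kappa_{j,t}x_j+O(s^3\eta).$$
Sum over $j$. For $t=1$ we obtain $\sum_{j\ge0}x_j=O(s^4\eta)$. For $t=2i+1$ we obtain $\sum_{j\ge0}x_j-4(Zx)_i=-4b_i+O(s^4\eta)$. Subtracting proves the claim. ∎

## 4 Lower bounds for IP-Gauss-Newton linear solvers

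### 4.1 The example problem

We now pin nodes by means of the barrier. The case $m=1$ below is the basic reduction. Larger $m$ brings $\gamma$ close to $h^4$.

**Proposition 2.** *For each $\alpha$ there are constants $C_1,C_2$ with the following property. For all $k$ and $m$ there are a mesh with $n=O(mk^2\log^2k)$ nodes and a state $\bar u$ with $|\nabla\bar u|\le\sqrt2$, both depending only on $k,m,\alpha$, such that any $m$ instances of* LIN$(k,\alpha)$ *can be solved by*

- *at most $1+\log_2m$ solves with (2), to relative residual $n^{-C_2}$, and*
- *$O(n\log 2m)$ further operations.*

*The matrix (2) is evaluated at $u=\bar u$ and $\rho=1$, with $\gamma=h^4k^{-C_1}$ and $D_{ii}\in\{\gamma,h^4\}$. Only $D$ and the right-hand side depend on the instances.*

*Proof.* Apply Proposition 6 to each instance. Place $m$ disjoint crossbars in $\Omega_{\rm left}$, which is possible with $1/h=O(s\sqrt m)$. Let $\bar u$ be the sum of their states (5). Combine their free sets and their vectors $p$. Set $D_{ii}=\gamma$ on $\mathcal F$ and $D_{ii}=h^4$ on $\mathcal P$.

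For any $v$, let $w=J_u^{-1}J_\rho v$. The vector $J_uw=J_\rho v$ is supported in $\Omega_{\rm left}$, and its entries there involve only values of $w$ in $\overline\Omega_{\rm left}$. Since $\|J_u\|\le C$,
$$v^\top\hat H_dv=\|w\|^2_{L^2(\Omega_{\rm left})}\ge ch^2\|J_\rho v\|^2=\tfrac{c}{36}h^4\|Gv\|^2. \tag{11}$$

Suppose $m'$ instances are still unsolved, and give the others zero right-hand sides. Let $v^*$ be the sum of the vectors from Proposition 1(a). The zero-one systems have solutions bounded by $R^2$, and $\hat H_dv^*=0$. Thus
$$\mathcal E(v^*)\le C\gamma\|v^*\|^2\le C\gamma\,m's^4R^4.$$

Let $v$ minimize (3). Let $\eta_\beta$ be the least $\eta$ for which crossbar $\beta$ satisfies the assumptions of Proposition 1(b). By (11),
$$h^4\sum_\beta\eta_\beta^2\le C\mathcal E(v)\le C\mathcal E(v^*).$$
At least half of the unsolved instances therefore have $\eta_\beta\le Cs^2R^2k^{-C_1/2}$. By (4), the computed solution obeys the same bound when $C_2$ is large in terms of $C_1$.

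For these instances, Propositions 1(b) and 6 give
$$\|Bx-b\|_\infty\le Cks^6R^3k^{-C_1/2}.$$
This is at most $1/R$ when $C_1$ is large. Check the residuals and repeat. Each round at least halves $m'$. ∎

**Remark 1.** These matrices lie within the theory of [1]. Take $u=u_d=\bar u$, $\rho=1$, adjoint $\lambda=0$, $z=\gamma\mathbf 1$ and $(\rho_\ell)_i=1-\gamma m_i/D_{ii}$. Choose $g$ so that $\mathbf c(\bar u,1)=0$. This interior iterate has barrier Hessian $D$, and its stationarity and feasibility residuals vanish. Its complementarity products are unequal but at most $\gamma h^2$.

Moreover, testing $J_uw=J_\rho v$ with $w$ gives $\|w\|_{H^1}\le\sqrt2\|v\|_{L^2}$, so $\hat H_d\preceq2M$. By the min-max principle, the $j$th largest eigenvalue of $(\gamma(K+M))^{-1}\hat H_d$ is at most $C/(\gamma j)$. This is mesh-independent decay of the kind required by Property (P) of [1].

### 4.2 A linear PDE with a regular array of sensors

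The state (5) oscillates on the grid scale. We next give a reduction in which the state plays no role.

Consider $-\Delta u+u=\rho$ with Neumann conditions, discretized by five-point differences. Thus $J_u=K+M_T$ and $J_\rho=-M_T$, where $M_T$ is the diagonal matrix of trapezoidal weights. Fix an integer $q\ge1$ and use meshes for which $2q$ divides $1/h$. Observe $u$ at the nodes in $\Lambda=2q\mathbb Z^2$, with misfit $\frac12\sum_{i\in\Lambda}(u_i-d_i)^2$. This is the point observation model mentioned in [1, Section 4.1]. The regularization is unchanged, and constants may now depend on $q$.

**Proposition 3.** *For this problem the following hold.*

(a) *If $D$ is a nonnegative multiple of $I$, then $\hat H$ has a preconditioner with cost $O(n\log n)$ and condition number $O(1)$, uniformly in $h$, $\gamma>0$ and $D$.*

(b) *An instance of* LIN$(k,\alpha)$ *can be solved by $O(\log^3k)$ solves with (2), to relative residual $k^{-C}$, and $O(k^2\log^Ck)$ further operations. Each solve has $n=O(k^2\log^4k)$, $k^{-C}\le\gamma\le1$ and $D_{ii}\in\{\gamma,1\}$.*

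*Proof.* Extend nodal vectors to $\mathbb Z^2$ by repeated even reflection. The state equation becomes $\mathcal Lu=v$, where $\mathcal L=I-\Delta_h$.

(a) Let $D=d_0I$. Up to absolute constant factors, $v^\top\hat Hv$ equals the form
$$\sum_{i\in\Lambda}(\mathcal L^{-1}v)_i^2+\gamma h^2v^\top\mathcal Lv+d_0\|v\|^2$$
on the torus of side $2/h$. The operator of this form commutes with the reflections and with translations by $\Lambda$. The fast Fourier transform splits it into blocks of order $4q^2$. Its inverse on even vectors gives the preconditioner.

(b) We build a circuit on an auxiliary square grid and then embed that grid in the mesh.

*Step 1: the circuit.* Put values on the vertices of a square grid. Name each face by its lower left corner. To *impose* a face is to require that its four values sum to zero.

A tile with bit $Z_{ij}$ has inputs $x$ at $(-1,0)$ and $y$ at $(0,-1)$. It imposes the following faces, each of which determines one new value.

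| Face | New vertex | Value |
|---|---|---|
| $(-1,-1)$ | $(0,0)$ | $-x-y$ |
| $(0,-1)$ | $(1,0)$ | $x$ |
| $(1,-1)$ | $(2,-1)$ | $-x$ |
| $(2,-1)$ | $(3,0)$ | $x$ |
| $(-1,0)$ | $(0,1)$ | $y$ |
| $(1,0)$, only if $Z_{ij}=1$ | $(1,1)$ | $-x$ |
| $(0,1)$ | $(0,2)$ | $Z_{ij}x-y$ |
| $(0,2)$ | $(0,3)$ | $y-Z_{ij}x$ |

Translate tile $(i,j)$ by $(4i,4j)$, so that its outputs at $(3,0)$ and $(0,3)$ are inputs of the next tiles. Pin all unused vertices to zero. In column $i$, pin the bottom input to $b_i$ and the top output to zero.

The circuit then expresses $Zx=b$, where $x$ is the vector of left inputs. Its values are $O(s\|x\|_\infty)$. If every imposed sum is at most $\eta$ in absolute value, the horizontal signals drift by $O(s\eta)$, and so $\|Zx-b\|_\infty\le Cs^2\eta$.

*Step 2: the equation at a sensor.* Consider simple random walk on $\mathbb Z^2$, killed with probability $h^2/(4+h^2)$ at each step. Let $\chi(r)$ be the probability that the walk started at $r$ first meets $\Lambda$ at the origin. Then $\mathcal L\chi=0$ off $\Lambda$, $\chi(0)=1$, and $\chi=0$ on $\Lambda\setminus\{0\}$. The function $\chi$ is invariant under quarter turns.

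Every node is within $2q$ steps of $\Lambda$, so $\chi(r)\le Ce^{-c|r|}$. Every $r$ in $\Lambda'=(q,q)+\Lambda$ is joined to the origin by a path of length $|r|_1$ that meets no other sensor. Hence $\chi(r)\ge5^{-|r|_1}$ on $\Lambda'$.

For $\mathcal Lu=v$ and $i\in\Lambda$, summation by parts gives
$$(Xv)_i:=\sum_{r\in\mathbb Z^2}\chi(r-i)v_r=\sum_{l\in\Lambda}(\mathcal L\chi)(l-i)\,u_l.$$
The coefficients on the right are nonpositive for $l\ne i$, and their total is $\sum_r\chi(r)\ge1$. Diagonal dominance gives
$$\|u|_\Lambda\|_\infty\le\|Xv\|_\infty\le Ch^{-2}\|u|_\Lambda\|_\infty. \tag{12}$$

*Step 3: a spacing with small crosstalk.* Let $\nu\ge3$, and choose $\xi\in\Lambda'$ to maximize $\chi(\xi)|\xi|^\nu$. Comparison with a point of norm between $\nu$ and $\nu+4q$ shows that the maximum is at least $e^{-C\nu}\nu^\nu$. The upper bound on $\chi$ then gives
$$|\xi|\le C\nu,\qquad\text{and consequently}\qquad\chi(\xi)\ge e^{-C\nu}.$$

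Let $\xi^\perp$ be the quarter turn of $\xi$. The point $i\xi+j\xi^\perp$ lies in $\Lambda$ when $i+j$ is even, and in $\Lambda'$ when $i+j$ is odd. By maximality,
$$\sum_{\substack{i+j\text{ odd}\\ i^2+j^2>1}}\chi(i\xi+j\xi^\perp)\le\chi(\xi)\sum_{i^2+j^2\ge5}(i^2+j^2)^{-\nu/2}\le C\,2^{-\nu}\chi(\xi). \tag{13}$$

Use the odd points as the vertices of the auxiliary grid and the even points as its face centers. The corners of a face then lie at offsets $\pm\xi,\pm\xi^\perp$ from its center. Translate the circuit by an element of $\Lambda$ into the middle third of a mesh with $s\le1/h=O(s\nu)$.

The free nodes are the unpinned circuit vertices and all sensors other than the centers of imposed faces. Every other node is pinned. Let $p$ hold the values $b_i$ at the bottom inputs and vanish elsewhere.

Take $\nu=\lceil C_0\log_2k\rceil$. Let $\delta$ be a power of two within a factor two of $2^{-\nu}\chi(\xi)$. If $v=p$ on the pinned nodes, then at the center $i$ of an imposed face, (13) gives
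$$(Xv)_i=\chi(\xi)\cdot(\text{sum over the face})+O(\delta\|v\|_\infty). \tag{14}$$
The reflected copies of the circuit contribute $O(e^{-c/h}\|v\|_\infty)$, which is included in the error term.

*Step 4: the solve.* Set $\gamma=\delta^2$. Let $D_{ii}=\gamma$ at free nodes and $D_{ii}=1$ at pinned nodes. In the following estimates, the exponent $C$ does not depend on $C_0$.

Define $v^*$ by an exact circuit solution, with $v^*=p$ at pinned nodes. At each free sensor $i$, choose $v_i^*$ so that $(Xv^*)_i=0$. These choices do not interact, because $\chi$ vanishes on $\Lambda\setminus\{0\}$. By (12) and (14), $\mathcal E(v^*)\le k^C\delta^2$. The minimizer $v$ of (3) therefore satisfies
$$\|v\|\le k^C,\qquad\|(v-p)|_{\mathcal P}\|\le k^C\delta,\qquad\|Xv\|_\infty\le k^C\delta.$$
By (4), so does a solution computed to a small enough inverse polynomial tolerance.

Reset its pinned values to $p$. Since $\chi$ is summable, the bounds persist. By (14), every imposed sum is at most $k^C2^{-\nu}$ in absolute value. For large $C_0$, Step 1 and Proposition 6 give a solution of LIN$(k,\alpha)$.

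The reduction need not evaluate $\chi$. It tries the $O(\nu^2)$ possible values of $\xi$ and the $O(\nu)$ possible values of $\delta$, and checks each output. ∎

### 4.3 Computational costs of robust solvers

Say that a solver for (2), with $\gamma I\preceq D\preceq I$, has *robust exponent* $\theta\ge1$ if it reaches relative residual $\tau$ in
$$O\big(n^\theta(\gamma\tau)^{-\delta}\big)\text{ operations, for every }\delta>0.$$
Setup costs are included. For example, suppose a preconditioned Krylov method has nearly linear setup and iteration costs, and its iteration count is polylogarithmic in $n$, $1/\gamma$ and $1/\tau$. It then has robust exponent $\theta$ for every $\theta>1$.

**Proposition 4.** *Statements (a) and (b) hold for each of the two families of systems in Sections 4.1 and 4.2.*

(a) *A solver with robust exponent $\theta$ solves* LIN$(k,\alpha)$ *in $O(k^{2\theta+\epsilon})$ operations, for all $\alpha$ and $\epsilon>0$.*

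(b) *Under Hypothesis (H), the infimum of the attainable robust exponents is $\omega/2$.*

(c) *Fix $\epsilon>0$. Suppose the systems of Section 4.1 with $\gamma\ge h^{4+\epsilon}$ can be solved to every inverse polynomial tolerance in $n^{1+o(1)}$ operations. Then for each $\alpha$ there is a $C$ such that any $k^C$ instances of* LIN$(k,\alpha)$, *with unrelated matrices, can be solved in $k^{2+o(1)}$ operations per instance.*

*Proof.* Part (a) follows from Proposition 2 with $m=1$, or from Proposition 3(b), since $1/\gamma$ and $1/\tau$ are polynomial in $k$. The lower bound in (b) follows from (a). The upper bound is Proposition 7 in Appendix B.

For (c), take $m=k^C$ in Proposition 2, with an integer $C\ge2C_1/\epsilon$. Since $h\le m^{-1/2}$, we have $\gamma=h^4k^{-C_1}\ge h^{4+\epsilon}$. The total cost is $n^{1+o(1)}=mk^{2+o(1)}$. ∎

The value $\gamma=h^4$ is where the regularization of a grid-scale perturbation balances the misfit bound (11). We make no hardness claim for $\gamma\ge h^4$.

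## 5 A lower bound for the optimization problem

An optimization method might try to avoid the barrier Hessians constructed above. We therefore show that (1) itself is hard. Since (1) is nonconvex, we cover approximate stationary points as well as approximate minimizers.

Given a reference parameter $\rho^0\ge\rho_\ell$, let $u^0$ solve $\mathbf c(u^0,\rho^0)=0$. Call $(u,\rho)$ a *$\tau$-solution* if $\rho\ge\rho_\ell$, $\|\mathbf c(u,\rho)\|\le\tau$, and at least one of the following holds.

1. The value $f(u,\rho)$ exceeds the optimal value by at most $\tau$.
2. We have $f(u,\rho)\le f(u^0,\rho^0)+\tau$, and there are $\lambda$ and $z\ge0$ such that
$$\|\nabla_uf+J_u^\top\lambda\|\le\tau,\qquad\|\nabla_\rho f+J_\rho^\top\lambda-M_Lz\|\le\tau,\qquad z^\top M_L(\rho-\rho_\ell)\le\tau.$$

**Proposition 5.** *From an instance of* LP$(k,\alpha)$ *one can construct, in $O(k^2\log^3k)$ operations, a problem (1), a reference parameter $\rho^0$ and a tolerance $\tau$, with*
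$$n=O(k^2\log^2k),\qquad u_d=\bar u,\qquad\|\rho_\ell-1\|_\infty\le Ch^2,\qquad\gamma,\tau\ge k^{-C}.$$
*A solution of the instance can be read from any $\tau$-solution in $O(k)$ operations.*

*Proof.* Use Proposition 6 and one crossbar. Let $v^*$ encode the promised solution as in Proposition 1(a). Let $\Gamma$ be a fixed power of $k$ that bounds $1/h$, $R$ and $\|v^*\|$. Put
$$\gamma=\Gamma^{-C_0},\qquad\varepsilon=\gamma^3,\qquad\tau=\gamma\varepsilon^2,$$
with $C_0$ large. The symbol $\lesssim$ hides a factor $\Gamma^C$, where $C$ is independent of $C_0$.

*Step 1: the reference parameter.* We arrange for the regularization to press the pinned nodes against the bound.

Every free node is within three grid steps of a pinned node. Indeed, each ridge node has a pinned neighbor, each $U$ or $L$ node is next to a ridge node, and each free $a$ node is next to a $U$ node. Thus $K_{\mathcal{FF}}=4(I-Q)$, where $Q$ is entrywise nonnegative and $\|Q^3\|_\infty\le1-4^{-3}$. It follows that $\frac14\le K_{\mathcal{FF}}^{-1}\mathbf1\le48$ entrywise.

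The solution of $(K+M)_{\mathcal{FF}}\,e=h^2\mathbf1$ is therefore $e=h^2K_{\mathcal{FF}}^{-1}\mathbf1+O(h^4)$ in the maximum norm. Richardson iteration with step $\frac14$ converges to it geometrically, at a rate independent of $h$. Take $O(\log k)$ steps, extend the result $e$ by zero, and set
$$\rho^0=\mathbf1-e,\qquad\zeta=(K+M)\rho^0.$$
Then $0\le e\le Ch^2$ and $\|\zeta|_{\mathcal F}\|\le\varepsilon$. At a pinned node $(Ke)_i\le0$, so
$$\zeta_i\ge m_i-Ch^4\ge h^2/7.$$

*Step 2: the bound and the load.* Set $\rho_\ell=\rho^0$ on $\mathcal P$ and at the $k$ output nodes of the original unknowns. Set $\rho_\ell=\rho^0-h^2$ at the other free nodes. Choose $g$ so that $\mathbf c(\bar u,\rho^0-\varepsilon p)=0$. Writing $\rho=\rho^0+\varepsilon w$, we have
$$\mathbf c(\bar u,\rho)=\tfrac{\varepsilon h}{6}\,G(w+p). \tag{15}$$

Let $\rho^*=\rho^0+\varepsilon(v^*-p)$. The pair $(\bar u,\rho^*)$ is feasible, because $Gv^*=0$, $x^*\ge0$ and $\varepsilon\Gamma\le h^2$. Put $f_0=\frac\gamma2(\rho^0)^\top(K+M)\rho^0$. Since $v^*-p$ vanishes on $\mathcal P$,
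$$f(\bar u,\rho^*)\le f_0+C\gamma\varepsilon^2\Gamma^2. \tag{16}$$

For any $\rho\ge\rho_\ell$ we have $w\ge0$ on $\mathcal P$, so $\zeta^\top w\ge\frac{h^2}7\|w|_{\mathcal P}\|_1-\varepsilon\|w\|$. Expanding $f$ and using $M\succeq h^2I/24$ gives
$$f(u,\rho)-f_0\ge\tfrac12\|u-\bar u\|^2_{L^2(\Omega_{\rm left})}+\frac{\gamma\varepsilon h^2}7\|w|_{\mathcal P}\|_1+\gamma\varepsilon^2\Big(\frac{h^2}{96}\|w\|^2-\frac{24}{h^2}\Big). \tag{17}$$

*Step 3: the objective value of a $\tau$-solution.* We claim that
$$f(u,\rho)\le f(\bar u,\rho^*)+C\gamma\varepsilon^2. \tag{18}$$
This is immediate in case 1.

In case 2, note that $\mathbf c(\cdot,\rho)$ is strongly monotone with constant $h^2/24$. Together with (15), this gives
$$\|u-\bar u\|\lesssim\|\mathbf c(u,\rho)\|+\|\rho-\rho^*\|. \tag{19}$$
Applied to $(u^0,\rho^0)$, this estimate shows that $f(u^0,\rho^0)-f_0\lesssim\varepsilon^2$. By (17), the $\tau$-solution has $\|w\|\lesssim\gamma^{-1/2}$.

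Put $d=(\bar u-u,\rho^*-\rho)$. Estimate (19), the first stationarity condition and $J_u\succeq M$ give
$$\|d\|+\|\lambda\|\lesssim\varepsilon\gamma^{-1/2}.$$
Since $\mathbf c(\bar u,\rho^*)=0$, Taylor's formula gives $\|[J_u\ J_\rho]d\|\le\tau+C\|d\|^2$. Also $z^\top M_L(\rho^*-\rho)\ge-\tau$. The function $f$ is convex, so
$$f(u,\rho)-f(\bar u,\rho^*)\le-\nabla f(u,\rho)^\top d\le\tau+2\tau\|d\|+\|\lambda\|\big(\tau+C\|d\|^2\big).$$
Here $\|\lambda\|\|d\|^2\lesssim\varepsilon^3\gamma^{-3/2}=\gamma^{1/2}\cdot\gamma\varepsilon^2$. This proves (18) for large $C_0$.

*Step 4: the output.* Combining (16)–(18) gives
$$\|u-\bar u\|_{L^2(\Omega_{\rm left})}\lesssim\varepsilon\sqrt\gamma,\qquad\|w|_{\mathcal P}\|_1\lesssim\varepsilon,\qquad\|w\|\lesssim1.$$
In particular, $\|\rho\|_\infty\le2$. At every crossbar node $i$,
$$|\mathbf c(\bar u,\rho)_i|\le\tau+C\max_{\overline\Omega_{\rm left}}|u-\bar u|\lesssim\varepsilon\sqrt\gamma.$$
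By (15), the vector $v=w+p$ satisfies the assumptions of Proposition 1(b) with $\eta\lesssim\sqrt\gamma$. Proposition 6 then gives $\|Bx-b\|_\infty\lesssim\sqrt\gamma$, which is at most $1/R$ for large $C_0$. The bounds at the output nodes give $x\ge0$. ∎

Thus any method that finds $\tau$-solutions at cost $O(n^\theta(\gamma\tau)^{-\delta})$ for every $\delta>0$, with $\theta\ge1$, solves LP$(k,\alpha)$ in $O(k^{2\theta+\epsilon})$ operations for every $\epsilon>0$.

## 6 Conclusion

The analysis of [1] shows that the log-barrier Hessian cannot worsen an eigenvalue bound that depends on $\gamma$. Once uniformity in $\gamma$ is required, the same diagonal matrix can carry an arbitrary dense linear system. Under Hypothesis (H), no regularization-robust solver has a better worst-case exponent than nested dissection. This bound is superlinear if $\omega>2$, and it applies to low-rank, hierarchical, quasi-Newton and multilevel methods alike.

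The hard instances use polynomially small $\gamma$ and barrier patterns that vary on the grid scale. A nearly linear-time robustness theorem for these problems must either exclude such instances or yield a nearly quadratic algorithm for dense linear systems.

## Appendix A: Reduction to zero-one matrices

The two supporting results below use standard arguments [11, 8, 13]. We include them for completeness.

**Proposition 6.** *From an instance $(B,b)$ of* LIN$(k,\alpha)$ *one can construct, in $O(s^2)$ operations, a system $Zy=\tilde b$ with $Z\in\{0,1\}^{s\times s}$ and $s=O(k\log k)$. The vector $x$ is a fixed set of $k$ coordinates of $y$. The promised $x^*$ extends to an exact solution with $\|y\|_\infty\le R^2$, and every $y$ satisfies*
$$\|Bx-b\|_\infty\le CkR\,\|Zy-\tilde b\|_\infty.$$

*Proof.* Let $\ell$ be the number of binary digits of $R$. For $1\le j\le k$ and $0\le l<\ell$, introduce unknowns $y_{j,l},y'_{j,l},\bar y_{j,l}$, with $x_j=y_{j,0}$. Impose
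$$y_{j,l}+\bar y_{j,l}=0,\qquad y'_{j,l}+\bar y_{j,l}=0,\qquad y_{j,l}+y'_{j,l}+\bar y_{j,l+1}=0,$$
the last only for $l<\ell-1$. These equations force $y_{j,l}=y'_{j,l}=-\bar y_{j,l}=2^lx_j$.

In row $i$ of $Bx=b$, replace $B_{ij}x_j$ by a sum over the nonzero binary digits $l$ of $|B_{ij}|$. Use $y_{j,l}$ if $B_{ij}>0$ and $\bar y_{j,l}$ if $B_{ij}<0$. The resulting system has $s=3k\ell$ equations and unknowns.

If all residuals are at most $\eta$, then $y_{j,l+1}=2y_{j,l}+O(\eta)$. Hence $y_{j,l}$ and $-\bar y_{j,l}$ both equal $2^lx_j+O(2^l\eta)$. Summing over $j$ and $l$ proves the estimate. ∎

## Appendix B: The matching upper bound

**Proposition 7.** *For every $\epsilon>0$, the systems of Sections 4.1 and 4.2 can be solved exactly in $O(n^{\omega/2+\epsilon})$ arithmetic operations, uniformly in $\gamma>0$ and diagonal $D\succeq0$.*

*Proof.* Group the three unknowns at each node. The principal submatrix of $A$ for any set of nodes again has the block form (2). Its $J_u$ block and its parameter block are positive definite, and its $H_{uu}$ block is positive semidefinite. Its parameter Schur complement is therefore positive definite, so the submatrix is nonsingular. Consequently, every pivot block in an elimination by sets of nodes is nonsingular.

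Grid lines separate the mesh. To eliminate the interior of a box of side $r$, first eliminate the interiors of its four quarters. Then eliminate the cross between them. This last step inverts and multiplies dense matrices of order $O(r)$, which takes $O(r^{\omega+2\epsilon})$ operations [15].

The total cost obeys $\mathcal C(r)=4\mathcal C(r/2)+O(r^{\omega+2\epsilon})$, so $\mathcal C(1/h)=O(n^{\omega/2+\epsilon})$. Forward and back substitution take $O(n\log n)$ operations. ∎
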